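# A Short Proof of a Corrected Oracle Theorem for the Adaptive LASSO in Varying-Coefficient Partially Linear Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zou and Wan (2013) state an oracle theorem for the adaptive LASSO (ALASSO) in a varying-coefficient partially linear model with additive errors in both groups of covariates. We show that the theorem is false as stated, and give a short self-contained proof of a repaired version. There are two repairs. The criterion needs a further correction when the varying-coefficient covariates carry errors, and a product of two smoothing biases must be negligible. The latter holds if the bandwidth satisfies $nh^6\to0$, or under the original condition $nh^8\to0$ with one more derivative. We also make explicit four regularity conditions: an interval as support, a bounded kernel, and nonsingularity of two design matrices. One argument then covers known error covariances and covariances estimated from replicates. It uses nothing deeper than Bernstein's inequality and the central limit theorem.

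**Keywords:** Adaptive LASSO, Bias Correction, Measurement Errors, Oracle Property, Profile Least Squares

## 1 Introduction

This paper concerns the model

$$
Y=X^\top\beta+Z^\top\alpha(T)+\varepsilon,\qquad W=X+U,\qquad \zeta=Z+V. \tag{1}
$$

The covariates $X\in\mathbb R^d$ and $Z\in\mathbb R^r$ are seen only through $W$ and $\zeta$, the index $T$ is scalar, and the function $\alpha$ is unknown. The errors $\varepsilon,U,V$ are centred, with variances $\sigma^2,\Sigma_u,\Sigma_v$. They are independent of each other and of $(X,Z,T)$. The aim is to find the zero coordinates of $\beta$ and estimate the others from $n$ independent subjects.

Fan and Huang (2005) analysed profile least squares for (1) without measurement errors. You and Chen (2006) allowed errors in $X$, using the attenuation correction of Liang *et al.* (1999), and You *et al.* (2006) corrected the local linear smoother for errors in $Z$. Liang and Li (2009) studied variable selection in the partially linear case. Wang, Zou and Wan (2013), hereafter WZW, combined the two corrections with the ALASSO of Zou (2006). Their Theorem 1 asserts that the resulting estimator is sparse and asymptotically normal. For errors in $Z$, bias-corrected profile estimators were later developed by Feng and Xue (2014) and by Fan *et al.* (2018), who obtained an oracle property with the SCAD penalty.

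The theorem of WZW cannot be proved as printed, because it fails for two separate reasons. When $\Sigma_v\ne0$, their estimator can be inconsistent. Even without measurement errors, their smoothness and bandwidth assumptions allow a bias of larger order than $n^{-1/2}$. We give a counterexample of each kind. We then prove sparsity and asymptotic normality, with errors in both $X$ and $Z$, for a criterion with one more correction term. This requires the bias condition (6) and the regularity conditions in Assumption 7 below. When $\Sigma_v=0$, the estimator and its limit law are exactly those of WZW.

The argument of WZW imports uniform kernel expansions from Fan and Huang (2005), which rest on Mack and Silverman (1982). It splits the score into four sums, obtains normality from the epi-convergence results of Geyer (1994) and Knight and Fu (2000), and then treats sparsity. Three observations shorten this route.

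1. The smoother is a fixed smooth function of sample averages. Uniform control of these averages is needed only at the $n$ design points, and with no rate, so a union bound suffices.
2. The corrected squared residual has a conditional mean that is stationary at the true coefficient function. One Taylor expansion therefore gives both the Hessian and the score, whether the error covariances are known or estimated.
3. The criterion is exactly quadratic in $\beta$, so sparsity and normality can both be read from one optimality condition.

The ingredients have precedents. The extra correction follows the idea of Feng and Xue (2014) and Fan *et al.* (2018), and is not claimed as new. Linearizing a kernel estimator and bounding a U-statistic is classical; see Robinson (1988), Newey and McFadden (1994, Section 8) and Choi and Yang (2020). Products of smoothing biases appear in Speckman (1988) and Rothe and Firpo (2013). Truncation followed by an exponential inequality is standard, as in Hansen (2008). The treatment of the penalty draws on Fan and Li (2001), Zou (2006) and Wang and Leng (2007). Our contribution is to arrange these ideas into a complete proof that imports no theorem on smoothing or on convergence of minimizers, and to show why the repairs are needed.

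Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 discusses their scope. The proofs are in two appendices.

## 2 The corrected criterion and the ALASSO penalty

We use one notation for two sampling schemes. If $\Sigma_u$ and $\Sigma_v$ are known, put $S_i^u=\Sigma_u$ and $S_i^v=\Sigma_v$. Otherwise, subject $i$ supplies replicates $W_{ij}=X_i+U_{ij}$, $j\le J$, and $\zeta_{il}=Z_i+V_{il}$, $l\le L$. Here $J,L\ge2$ are fixed and the errors are independent copies of those in (1). In that case $W_i,\zeta_i,U_i,V_i$ denote within-subject averages, and

$$
S_i^u=\frac{\sum_{j}(W_{ij}-W_i)^{\otimes2}}{J(J-1)},\qquad
S_i^v=\frac{\sum_{l}(\zeta_{il}-\zeta_i)^{\otimes2}}{L(L-1)},
$$

where $M^{\otimes2}=MM^\top$. We drop the index $i$ for a generic subject. In both schemes $(U,S^u)$, $(V,S^v)$, $\varepsilon$ and $(X,Z,T)$ are independent, and

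$$
\mathbf ES^u=\mathbf EUU^\top,\qquad \mathbf ES^v=\mathbf EVV^\top. \tag{2}
$$

Let $K_h(x)=K(x/h)/h$, $p_j(t)=(1,(T_j-t)/h)^\top$ and $\bar S^v=n^{-1}\sum_iS_i^v$. For given $\beta$, the corrected local linear estimator of $\alpha(t)$ is

$$
\begin{aligned}
\hat\alpha(t;\beta)=(I_r,0)&\Big\{\sum_jK_h(T_j-t)\,p_j(t)^{\otimes2}\otimes(\zeta_j\zeta_j^\top-\bar S^v)\Big\}^{-1}\\
&\times\sum_jK_h(T_j-t)\{p_j(t)\otimes\zeta_j\}(Y_j-W_j^\top\beta).
\end{aligned} \tag{3}
$$

The unpenalized criterion in equations (4) and (6) of WZW is

$$
\ell^\circ(\beta)=\sum_i\Big[\{Y_i-W_i^\top\beta-\zeta_i^\top\hat\alpha(T_i;\beta)\}^2-\beta^\top S_i^u\beta\Big].
$$

The residual contains both $U_i^\top\beta$ and $V_i^\top\hat\alpha(T_i;\beta)$, but only the variance of the first is subtracted. The variance of the second also depends on $\beta$, so we subtract it too:

$$
\ell(\beta)=\ell^\circ(\beta)-\sum_i\hat\alpha(T_i;\beta)^\top S_i^v\,\hat\alpha(T_i;\beta).
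$$

Given a pilot estimator $\hat\beta^*$ and a constant $\gamma>0$, define

$$
\hat\beta=\arg\min_\beta\Big\{\ell(\beta)+\lambda_n\sum_{j=1}^d\frac{|\beta_j|}{|\hat\beta_j^*|^\gamma}\Big\}. \tag{4}
$$

A coordinate with $\hat\beta_j^*=0$ is constrained to be zero. The estimator of WZW, written $\hat\beta^\circ$, has $\ell^\circ$ in place of $\ell$. The two estimators coincide if $\Sigma_v=0$.

## 3 Main results

### 3.1 Oracle property

Order the coordinates so that exactly the first $s$ entries of the true value $\beta_0$ are non-zero. Superscripts $(1)$ and $(2)$ select the first $s$ and last $d-s$ entries of a vector, and $(11)$ selects the leading $s\times s$ block of a matrix. Put

$$
\Gamma(t)=\mathbf E(ZZ^\top\mid T=t),\qquad G(t)=\Gamma(t)^{-1}\mathbf E(ZX^\top\mid T=t).
$$

With functions evaluated at $T$, define

$$
B=\mathbf E(X-G^\top Z)^{\otimes2},\qquad F=\mathbf E\psi^{\otimes2},
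$$

$$
\psi=(W-G^\top\zeta)(\varepsilon-U^\top\beta_0-V^\top\alpha)+S^u\beta_0-G^\top S^v\alpha .
$$

The tuning conditions are those of WZW: for some $d_n\to\infty$,

$$
\lambda_n/\sqrt n\to0,\qquad d_n(\hat\beta^*-\beta_0)=O_P(1),\qquad d_n^\gamma\lambda_n/\sqrt n\to\infty. \tag{5}
$$

For a function $g$ with $r$ rows, the population version of the smoother (3) is

$$
g_h(t)=(I_r,0)\Lambda(t)^{-1}\mathbf E\big[K_h(T-t)\,p(t)\otimes\{\Gamma(T)g(T)\}\big],
$$

where $\Lambda(t)=\mathbf E[K_h(T-t)\,p(t)^{\otimes2}\otimes\Gamma(T)]$. The bias condition is

$$
\sqrt n\,\kappa_n\to0,\qquad\text{where }\ \kappa_n=\mathbf E\big[(G_h-G)^\top\Gamma\,(\alpha_h-\alpha)\big]. \tag{6}
$$

**Theorem 1.** *Let Assumptions 1–7 of Appendix A and conditions (5) and (6) hold. In either sampling scheme, (4) has a unique solution with probability tending to one, and:*

*(a) Sparsity:* $\Pr(\hat\beta^{(2)}=0)\to1$.

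*(b) Asymptotic normality:*

$$
\sqrt n\,(\hat\beta^{(1)}-\beta_0^{(1)})\xrightarrow{d}N\big(0,\ (B^{(11)})^{-1}F^{(11)}(B^{(11)})^{-1}\big).
$$

*Under Assumptions 1–7, condition (6) holds if $nh^6\to0$ or if $G$ has a Lipschitz derivative.*

When $\Sigma_v=0$, the matrices $B^{(11)}$ and $F^{(11)}$ are those of WZW in both schemes. The proof also shows that the unpenalized minimizer of $\ell$ has error $O_P(n^{-1/2}+\|\kappa_n\|)$, with $\kappa_n=O(h^3)$. Under (6) it is therefore a valid pilot with $d_n=\sqrt n$.

### 3.2 Necessity of the two repairs

Put $B^\circ=B+\mathbf E(G^\top S^vG)$ and $b=\mathbf E(G^\top S^v\alpha)$.

**Theorem 2.** *Let Assumptions 1–7 and condition (5) hold.*

*(i) The estimator of WZW satisfies $\{B^\circ(\hat\beta^\circ-\beta_0)\}^{(1)}\xrightarrow{P}b^{(1)}$. In particular, it is inconsistent whenever $b^{(1)}\neq0$.*

*(ii) If $\hat\beta$ satisfies (a) and (b) of Theorem 1, then $\sqrt n\,\kappa_n^{(1)}\to0$.*

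## 4 Two counterexamples

In both examples $d=r=s=1$, $\beta_0=1$, $T$ is uniform on $[0,1]$, and $K$ is the uniform density on $[-1,1]$. Take $h=2^{-\nu}$ with $\nu=\lfloor(\log_2n)/7\rfloor$, so that $h\asymp n^{-1/7}$. Let the pilot be the minimizer of $\ell$, and take $\gamma=1$, $d_n=n^{3/7}$ and $\lambda_n=n^{1/4}$. Both examples satisfy every hypothesis of Theorem 1 of WZW, as well as Assumption 7.

### 4.1 Inconsistency without the extra correction

Let $Z,N,U,V,\varepsilon$ be standard normal, independent of each other and of $T$. Put $X=Z+N$ and $\alpha\equiv1$, and let the error variances be known. Then $G\equiv1$, $B=1$, $B^\circ=2$ and $b=1$. Theorem 2(i) gives

$$
\hat\beta^\circ\xrightarrow{P}3/2\ne\beta_0 .
$$

Here $\kappa_n=0$, so Theorem 1 does apply to $\hat\beta$.

The faulty step in WZW is the claim that their term (16) is $o_P(\sqrt n)$. That term contains the products of $-V_i^\top\alpha(T_i)$ with the residuals of $W_i$. Those residuals contain $-G(T_i)^\top V_i$, which produces a contribution of size $nb$.

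### 4.2 Excess bias without measurement errors

Let $Z\equiv1$, $U=V=0$ and $X=G(T)+N$, with $N$ and $\varepsilon$ as before. Use the Weierstrass-type series

$$
G(t)=\sum_{k\ge1}\frac{\cos(2^{k+1}\pi t)}{k^2\,2^k},\qquad
\alpha(t)=\sum_{k\ge1}\frac{\cos(2^{k+1}\pi t)}{k^2\,4^k}.
$$

Termwise differentiation shows that $G\in C^1$ and $\alpha\in C^2$. Also $B=1$ and $\hat\beta=\hat\beta^\circ$.

On $[h,1-h]$, the function $g_h$ equals the convolution $K_h*g$. On the two remaining strips, both $(G_h-G)(\alpha_h-\alpha)$ and $(K_h*G-G)(K_h*\alpha-\alpha)$ are $O(h^3)$, by Lemma 2(i) and Taylor's formula. Convolution multiplies the $k$th cosine by $c_k=\sin(2^{k+1}\pi h)/(2^{k+1}\pi h)$, and $c_\nu=0$. Orthogonality of the cosines gives

$$
\kappa_n=\frac12\sum_{k\ge1}\frac{(1-c_k)^2}{k^4\,8^k}+O(h^4)\ \ge\ \frac{h^3}{2\nu^4}-O(h^4).
$$

Since $\sqrt n\,h^3\ge n^{1/14}$ and $\sqrt n\,h^4\to0$, we have $\sqrt n\,\kappa_n\to\infty$. By Theorem 2(ii), the asserted normal limit fails. The faulty step here is equation (12) of WZW, which assigns a bias of order $h^2$ to the smoother of a function assumed only to be Lipschitz.

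## 5 Discussion

The corrected criterion is still quadratic, so the LARS computation proposed by WZW applies whenever its Hessian is positive definite.

Theorem 2 also suggests why their simulations did not reveal the inconsistency. Their coefficient functions, $\sin(2\pi t)$ and $\sin(6\pi t)$, have mean zero under the uniform law. If $T$ is drawn independently of the other covariates, then $G$ is constant and $b=0$.

We make no claim about the limit law of $\hat\beta^\circ$ when $\Sigma_v\ne0$ and $b^{(1)}=0$, and we do not treat the SCAD estimator.

## A Proof of the oracle property

The assumptions are as follows.

1. $T$ has bounded support $\Omega$, on which its density is Lipschitz and bounded away from zero.
2. $\mathbf E(ZZ^\top\mid T=t)$, $\mathbf E(XX^\top\mid T=t)$ and $\mathbf E(ZX^\top\mid T=t)$ are Lipschitz on $\Omega$.
3. $X$, $Z$, $\varepsilon$ and the measurement errors have finite fourth moments.
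4. $\alpha\in C^2(\Omega)$.
5. $K$ is a compactly supported symmetric density.
6. $nh^8\to0$ and $nh^2/(\log n)^2\to\infty$.
7. $\Omega$ is a compact interval, $K$ is bounded, $\Gamma(t)$ is nonsingular for each $t\in\Omega$, and $B$ is nonsingular.

Assumptions 1–6 are those of WZW, except that our Assumption 3 is weaker. Assumption 7 is not in their list. They use $\Gamma^{-1}$ throughout, and nonsingularity of $B$ says that no non-trivial linear combination of $X$ is itself of varying-coefficient form.

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $i$ or $t$. Let $O_i$ collect all variables of subject $i$, observed or not, and put

$$
H=1+\|X\|^2+\|Z\|^2+\|U\|^2+\|V\|^2+\varepsilon^2+\|S^u\|+\|S^v\|.
$$

Assumptions 1–3 give $\mathbf EH^2<\infty$ and $\mathbf E(H\mid T)\le C$.

We use Bernstein's inequality in the following form (Boucheron *et al.*, 2013, Chapter 2). Suppose independent centred variables are bounded in absolute value by $\rho$, and their variances sum to at most $\tau^2$. Then their sum exceeds $x>0$ in absolute value with probability at most $2\exp\{-x^2/(2\tau^2+2\rho x/3)\}$.

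**Lemma 1.** *Let Assumptions 1–7 hold. Let $m(t,O)$ be a vector-valued function, possibly depending on $n$, with $\|m(t,O)\|\le CH\{1+K_h(T-t)\}$. Put*

$$
\mu(t)=\mathbf E\,m(t,O),\qquad \Delta_i=\frac1n\sum_jm(T_i,O_j)-\mu(T_i).
$$

*Then $\|\mu(t)\|\le C$, and:*

*(i)* $\max_i\|\Delta_i\|=o_P(1)$;

*(ii)* $n^{-1}\sum_iH_i\|\Delta_i\|^2=O_P\{(nh)^{-1}\}$;

*(iii) $n^{-1}\sum_ia_i^\top\Delta_i=O_P\{(nh)^{-1}\}$ whenever $a_i$ is a function of $O_i$ and $n$ with $\|a_i\|\le CH_i$ and $\mathbf E(a_i\mid T_i)=0$.*

*Proof of Lemma 1.* We may take $m$ scalar. The bound on $\mu$ holds because $\mathbf E(H\mid T)$ and the density of $T$ are bounded. Put $m_{ij}=m(T_i,O_j)-\mu(T_i)$, so that $|m_{ij}|\le CH_j/h$. For $j\ne i$ we have $\mathbf E(m_{ij}\mid O_i)=0$, and integrating over $T_i$ first gives $\mathbf Em_{ij}^2\le C/h$. The event $\mathcal E=\{\max_jH_j\le\sqrt n\}$ has probability at least $1-\mathbf E[H^2\mathbf 1(H>\sqrt n)]$, which tends to one.

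(i) Replace $m$ by $m\mathbf 1(H\le\sqrt n)$. This leaves the sample averages unchanged on $\mathcal E$, and changes $\mu$ by at most $C/(h\sqrt n)\to0$. Every $m_{ij}/n$, including the one with $j=i$, is now bounded by $C/(h\sqrt n)$. Given $T_i$, those with $j\ne i$ are independent and centred, with total variance at most $C/(nh^2)$. By Bernstein's inequality, their sum exceeds a fixed $x>0$ in absolute value with probability at most $2\exp(-c_xh\sqrt n)$, where $c_x>0$. This is $o(1/n)$ by Assumption 6. A union bound over $i$ proves (i).

(ii) The sum $\Delta_i'=n^{-1}\sum_{j\ne i}m_{ij}$ depends on $O_i$ only through $T_i$. Hence

$$
\mathbf E\{H_i(\Delta_i')^2\}\le C\,\mathbf E(\Delta_i')^2\le C/(nh).
$$

On $\mathcal E$, the diagonal terms satisfy

$$
\frac1n\sum_iH_i\Big(\frac{m_{ii}}n\Big)^2\le\frac{C\sqrt n}{(nh)^2}\cdot\frac1n\sum_iH_i^2=o_P\{(nh)^{-1}\}.
$$

(iii) The quantity to bound is $n^{-2}\sum_{i,j}a_im_{ij}$. Its diagonal part is at most $C(nh)^{-1}n^{-1}\sum_iH_i^2$ in absolute value. For $i\ne j$, the term $a_im_{ij}$ has mean zero given $O_i$. It also has mean zero given $O_j$, because $\mathbf E(a_i\mid T_i,O_j)=0$. Two such terms are therefore uncorrelated unless they involve the same pair of subjects. Each has second moment at most $C(\mathbf EH^2)^2/h^2$, so the off-diagonal part has second moment at most $C/(nh)^2$. ∎

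We smooth the covariates and the response together. Put $R=(W^\top,\ Y-W^\top\beta_0)^\top$ and $\theta=(G,\alpha)$. Let $\hat\theta_i$ be the right side of (3) at $t=T_i$, with the row $R_j^\top$ in place of $Y_j-W_j^\top\beta$. For an $r\times(d+1)$ matrix $\Theta$, define

$$
q_i(\Theta)=(R_i-\Theta^\top\zeta_i)^{\otimes2}-\Theta^\top S_i^v\Theta .
$$

By (1) and (2), $\mathbf E(\zeta R^\top\mid T)=\Gamma\theta$ and $\mathbf E(\zeta\zeta^\top-S^v\mid T)=\Gamma$. Expanding the square gives the key identity

$$
\mathbf E\{q_i(\Theta)-q_i(\theta(t))\mid T_i=t\}=\{\Theta-\theta(t)\}^\top\Gamma(t)\{\Theta-\theta(t)\}. \tag{7}
$$

**Lemma 2.** *Let Assumptions 1–7 hold, and put $\delta=\theta_h-\theta$.*

*(i) Uniformly on $\Omega$, $\alpha_h-\alpha=O(h^2)$ and $G_h-G=O(h)$. The latter is $O(h^2)$ if $G$ has a Lipschitz derivative.*

*(ii) All $\hat\theta_i$ are defined with probability tending to one, $\max_i\|\hat\theta_i-\theta(T_i)\|=o_P(1)$, and*

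$$
\frac1n\sum_iq_i(\hat\theta_i)=\frac1n\sum_iq_i(\theta(T_i))+\mathbf E(\delta^\top\Gamma\delta)+o_P(n^{-1/2}). \tag{8}
$$

*Proof of Lemma 2.* (i) By compactness $\Gamma\ge cI$, so $G$ is Lipschitz. For each $t\in\Omega$, the left or right half of the kernel window at $t$ lies in $\Omega$. Both matrices $\int_0^\infty K(x)(1,\pm x)^\top(1,\pm x)\,dx$ are positive definite. Hence $\Lambda(t)\ge cI$ on $\Omega$.

It follows that $\|g_h(t)\|$ is at most $C$ times the supremum of $\|g\|$ over the window. By its definition, the linear map $g\mapsto g_h$ fixes affine functions. Subtracting from $g$ its value at $t$, or its tangent line at $t$, gives the bounds $O(h)$ and $O(h^2)$ respectively.

(ii) Write $k=K_h(T-t)$ and $p=p(t)$. Apply Lemma 1 to the entries of

$$
m(t,O)=\big(k\,pp^\top\otimes\zeta\zeta^\top,\ \ k\,pp^\top,\ \ S^v,\ \ k\,(p\otimes\zeta)R^\top\big).
$$

With $\Psi(M_1,M_2,M_3,M_4)=(I_r,0)(M_1-M_2\otimes M_3)^{-1}M_4$, we have

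$$
\hat\theta_i=\Psi(\mu(T_i)+\Delta_i),\qquad \theta_h(t)=\Psi(\mu(t)).
$$

The points $\mu(t)$ are bounded, and the matrix inverted at $\mu(t)$ is $\Lambda(t)\ge cI$. Thus $\Psi$ and its first two derivatives are uniformly bounded on balls of a fixed radius about these points. Lemma 1(i) and part (i) now give the first two assertions.

Fix one entry of $q_i$. It is a quadratic polynomial with coefficients bounded by $CH_i$. With probability tending to one, Taylor's formula for $q_i\circ\Psi$ gives, uniformly in $i$,

$$
q_i(\hat\theta_i)=q_i(\theta_h(T_i))+\xi_i^\top\Delta_i+O(H_i\|\Delta_i\|^2), \tag{9}
$$

where $\xi_i=\nabla(q_i\circ\Psi)(\mu(T_i))$ is a function of $O_i$ with $\|\xi_i\|\le CH_i$. Differentiating (7) at $\Theta=\theta_h(t)$ and using the chain rule shows that

$$
\|\mathbf E(\xi_i\mid T_i)\|\le C\|\delta(T_i)\|\le Ch .
$$

Now average (9) over $i$.

- The remainder contributes $O_P\{(nh)^{-1}\}$, by Lemma 1(ii).
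- The centred part $\xi_i-\mathbf E(\xi_i\mid T_i)$ contributes $O_P\{(nh)^{-1}\}$, by Lemma 1(iii).
- The part $\mathbf E(\xi_i\mid T_i)$ contributes $O_P\{h(nh)^{-1/2}\}$, by Lemma 1(ii) and the Cauchy–Schwarz inequality.

All three are $o_P(n^{-1/2})$, since $h\to0$ and $nh^2\to\infty$. Finally, the differences $q_i(\theta_h(T_i))-q_i(\theta(T_i))$ are i.i.d. and bounded by $ChH_i$. Their mean is $\mathbf E(\delta^\top\Gamma\delta)$ by (7), so their average equals this mean up to $O_P(h/\sqrt n)$. This proves (8). ∎

*Proof of Theorem 1: reduction to a quadratic.* Lemma 2(i) gives $\kappa_n=O(h^3)$, and $\kappa_n=O(h^4)$ if $G$ has a Lipschitz derivative. This proves the last sentence of the theorem.

With $v=((\beta_0-\beta)^\top,1)^\top$, we have $Y_i-W_i^\top\beta=R_i^\top v$ and $\hat\alpha(T_i;\beta)=\hat\theta_iv$. Hence

$$
\ell(\beta)=\sum_i\{v^\top q_i(\hat\theta_i)v-\beta^\top S_i^u\beta\}.
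$$

Let $q_i^{WW}$ be the leading $d\times d$ block of $q_i$, and $q_i^{WY}$ the first $d$ entries of its last column. Then $\ell(\beta_0+u/\sqrt n)-\ell(\beta_0)=u^\top A_nu-2z_n^\top u$, where

$$
A_n=\frac1n\sum_i\{q_i^{WW}(\hat\theta_i)-S_i^u\},\qquad
z_n=\frac1{\sqrt n}\sum_i\{q_i^{WY}(\hat\theta_i)+S_i^u\beta_0\}.
$$

At the true $\theta$, the residual $R-\theta^\top\zeta$ has the two blocks

$$
(X-G^\top Z)+U-G^\top V\qquad\text{and}\qquad\varepsilon-U^\top\beta_0-V^\top\alpha .
$$

So if $\hat\theta_i$ is replaced by $\theta(T_i)$, the summands of $A_n$ have mean $B$ by (2). Those of $z_n$ become $\psi_i$, which have mean zero by (2) and satisfy $\|\psi_i\|\le CH_i$. Equation (8), the law of large numbers and the central limit theorem give

$$
A_n\xrightarrow{P}B,\qquad z_n-\sqrt n\,\kappa_n\xrightarrow{d}N(0,F). \tag{10}
$$

Put $w_j=\lambda_n/(\sqrt n\,|\hat\beta_j^*|^\gamma)$. By (5), $w_j\to0$ in probability for $j\le s$. For $j>s$,

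$$
w_j=\frac{d_n^\gamma\lambda_n/\sqrt n}{|d_n\hat\beta_j^*|^\gamma}\xrightarrow{P}\infty .
$$

The vector $\hat u=\sqrt n(\hat\beta-\beta_0)$ minimizes

$$
Q(u)=u^\top A_nu-2z_n^\top u+\sum_jw_j\big(|\sqrt n\beta_{0j}+u_j|-|\sqrt n\beta_{0j}|\big).
$$

With probability tending to one, $A_n\ge cI$. Then $Q$ is strictly convex and coercive, so its minimizer exists and is unique. The one-sided derivatives in coordinate $j$ give

$$
2\,|(A_n\hat u-z_n)_j|\le w_j,\qquad\text{with equality if }\hat\beta_j\ne0. \tag{11}
$$

Condition (6) has not been used so far.

*Proof of Theorem 1: sparsity and asymptotic normality.* Under (6), $z_n\xrightarrow{d}N(0,F)$. The penalty terms with $j>s$ are non-negative, so $Q(\hat u)\le Q(0)=0$ implies

$$
c\|\hat u\|^2\le\Big(2\|z_n\|+\sum_{j\le s}w_j\Big)\|\hat u\|.
$$

Thus $\hat u=O_P(1)$, and the left side of (11) is $O_P(1)$.

For $j>s$ the right side of (11) diverges, so the probability of equality tends to zero. This proves (a).

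For $j\le s$ the right side tends to zero. Together with (a), this gives $A_n^{(11)}\hat u^{(1)}=z_n^{(1)}+o_P(1)$, and (b) follows from (10). ∎

## B Proof of the necessity of the two repairs

*Proof of Theorem 2(i).* We have $\ell^\circ(\beta)=\ell(\beta)+v^\top(\sum_i\hat\theta_i^\top S_i^v\hat\theta_i)v$. By Lemma 2(ii) and the law of large numbers,

$$
\frac1n\sum_i\hat\theta_i^\top S_i^v\hat\theta_i\xrightarrow{P}\mathbf E(\theta^\top S^v\theta).
$$

Since $\kappa_n\to0$, it follows from (10) that the coefficients of the quadratic $\ell^\circ$ satisfy $A_n^\circ\xrightarrow{P}B^\circ$ and $z_n^\circ/\sqrt n\xrightarrow{P}b$. The matrix $B^\circ\ge B$ is positive definite, so (11) holds for $\hat\beta^\circ$ with these coefficients. Comparison with $u=0$, as above, gives $\hat\beta^\circ-\beta_0=O_P(1)$. Dividing (11) by $\sqrt n$ for $j\le s$ proves the claim. ∎

*Proof of Theorem 2(ii).* By (a) and (11), $z_n^{(1)}=A_n^{(11)}\hat u^{(1)}+o_P(1)$. By (b), this converges in law to $N(0,F^{(11)})$. By (10), so does $z_n^{(1)}-\sqrt n\,\kappa_n^{(1)}$. The deterministic sequence $\sqrt n\,\kappa_n^{(1)}$ is therefore bounded, and translation by any of its limit points preserves $N(0,F^{(11)})$. Every limit point must be zero. ∎
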